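\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\gopt}{\gamma_{\rm opt}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
\title{Minimax tuning of fitted value shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitted value shrinkage pulls the least-squares fit toward the intercept-only fit. We determine the minimax error for estimating its optimal tuning parameter when the errors are independent, with a common variance and $q\in(2,4]$ moments. The result is nonasymptotic, is sharp up to a constant, and holds for every design matrix and every signal strength. With four moments, we show that the $F$-statistic rule of Ham and Rothman is rate optimal. This strengthens their convergence rate and removes their normality assumption. With fewer moments, their rule can lose a power of the sample size. We construct rules that attain the optimal rate and remain invariant to invertible linear transformations of the design matrix. These have closed forms when the leverages are bounded away from one, and for categorical predictors with all interactions.
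\end{abstract}

\section{Introduction}
We will determine how accurately the tuning parameter of fitted value shrinkage can be learned from data. The responses follow the linear model
\begin{equation}\label{model}
Y=X\beta+\varepsilon,
\end{equation}
where $X\in\mathbb R^{n\times p}$ is fixed, has rank $r\ge2$, and has first column $1_n$. The errors are independent with mean zero and a common unknown variance $\sigma^2>0$. Write $P_X$ and $P_1$ for the orthogonal projections onto the column spaces of $X$ and $1_n$.

\citet{ham} estimate $\mu=X\beta$ by $X\hat\beta^{(\gamma)}=\gamma P_XY+(1-\gamma)P_1Y$, which depends on $X$ only through its column space. They show that $\EE\|X\hat\beta^{(\gamma)}-\mu\|^2$ is smallest at
\[
\gopt=\frac{\nu}{r-1+\nu},\qquad \nu=\frac{\|\mu-P_1\mu\|^2}{\sigma^2}.
\]
Their estimator of $\gopt$ is $\hat\gamma=(1-1/F)1(F>1)$, where $F$ is the usual statistic for testing the intercept-only model. Their Proposition 2 proves consistency for iid errors with four moments when $p/n\to\tau<1$ and $r$ or $\nu$ diverges. Their main rate result, Proposition 3, also assumes normal errors and $r\ge6$. It gives
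\begin{equation}\label{old}
\hat\gamma-\gopt=\begin{cases}
O_P(r^{-1/2})&\text{if }\nu=O(r),\\
O_P\{(\nu/r)^{-3/4}+n^{-1/2}(\nu/r)^{-1/2}\}&\text{if }\nu/r\to\infty.
\end{cases}
\end{equation}

We replace \eqref{old} by the minimax rate over all estimators. We assume only that, for some $q\in(2,4]$ and $K\ge3/2$,
\begin{equation}\label{moment}
\EE|\varepsilon_i|^q\le(K\sigma)^q,\qquad i=1,\dots,n.
\end{equation}
Our main result, Proposition \ref{main}, gives this rate for each individual design in terms of a convex program, whose solution supplies an optimal rule. When $q=4$, the rate depends on the design only through $n$ and $r$, and $\hat\gamma$ attains it. The second line of \eqref{old} then improves to $r^{-1/2}(\nu/r)^{-3/2}+n^{-1/2}(\nu/r)^{-1}$.

When $q<4$, the geometry of the design matters and $\hat\gamma$ is no longer optimal. In an unbalanced one-way layout with $t_3$ errors and no signal, its error has order $n^{-1/3}$, while the rule given here has error $O_P(n^{-1/2})$. In that example the squared error of the fitted values drops from order $n^{1/3}$ to $O_P(1)$.

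\section{A family of tuning rules with invariance}
\subsection{Method description}
Put $k=r-1$, $m=n-r$ and $N=n-1$. The projections $P=P_X-P_1$, $Q=I-P_X$ and $H=I-P_1$ have these three ranks. The leverages are $h_i=(P_X)_{ii}$, with mean $\bar h=r/n$. We set
\[
s=q/2,\qquad \kappa=n^{1/s-1}.
\]
We write $\|\cdot\|_s$ for the $\ell_s$ norm of a vector. The Frobenius, operator and nuclear norms of a matrix are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. Unless we say otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $K$.

Let $\mathcal A$ be the set of symmetric $n\times n$ matrices with $A1_n=0$ and $\tr A=1$. For $A\in\mathcal A$, we use $Y'AY$ in place of $\hat\sigma^2=Y'QY/m$ in the $F$ statistic:
\[
F_A=\frac{\|HY\|^2-m\,Y'AY}{k\,Y'AY},\qquad \hat\gamma_A=(1-1/F_A)\,1(F_A>1).
\]
If $Y'AY\le0$, we take $F_A=\infty$. The choice $A=Q/m$ returns $\hat\gamma$.

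If the errors were observed, we could use their sample variance $\varepsilon'A_0\varepsilon$, where $A_0=H/N$. When $\nu\le L$, the distance of $Y'AY$ from this benchmark is controlled by
\begin{equation}\label{program}
\rho_L(A)=\|A-A_0\|_F+\|\diag(A-A_0)\|_s+\sqrt L\,\|AP\|_{\rm op}+L\,\|PAP\|_{\rm op}.
\end{equation}
The four terms account for products of distinct errors, squared errors, products of signal and error, and bias. Only the second is affected by heavy tails. Let $\rho(L)$ be the minimum of the convex function $\rho_L$ over $\mathcal A$, and let $A_L$ be the minimizer of least Frobenius norm. Define
\[
\psi_L(A)=\sqrt L+\kappa L+(N+L)\rho_L(A),\qquad \psi(L)=\psi_L(A_L).
\]
The design enters \eqref{program} only through $P_X$. So the fitted values tuned by $\hat\gamma_{A_L}$ do not change when the predictors are recoded.

\subsection{Related work}
The factor $1-1/F$ appears in \citet{copas} and is a version of the positive-part James--Stein rule \citep{js,baranchik}. \citet{tr} give an oracle inequality for such shrinkage with normal errors of known variance, and \citet{fathi} bound its risk for several non-normal families. Estimating $\gopt$ amounts to estimating a signal-to-noise ratio. \citet{guo} prove limit theorems for related quadratic functionals, and \citet{vg} obtain minimax rates for random Gaussian designs. We know of no earlier minimax rate for this problem that is specific to an arbitrary fixed design and allows infinite fourth moments.

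Choosing a quadratic form to imitate a statistic of the unobserved errors is the MINQUE principle of \citet{rao}. The role of the diagonal under non-normality goes back to \citet{hsu}. The closed-form variance estimators in Section \ref{closed} are versions of the leave-out estimator of \citet{kss}, who study heteroskedastic errors with four moments. What we add there is their optimality under heavy tails.

\citet{dn}, \citet{jn16} and \citet{janson} design quadratic estimators by optimization, and \citet{jn18} build Gaussian priors from a dual program to bound the risk of linear recovery. Hiding a moment in rare large values is also a standard device; see \citet{devroye}. Our lower bound joins these two ideas. One dual solution determines both the prior on $\mu$ and the amount of variance hidden in each observation.

\section{Theoretical properties of the method}
Let $\mathcal M(L)$ be the set of all models \eqref{model} that satisfy \eqref{moment} and $L/4\le\nu\le L$. Define the minimax risk
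\[
\mathcal R(L)=\inf_{\tilde\gamma}\ \sup_{\mathcal M(L)}\ \EE|\tilde\gamma-\gopt|,
\]
where the infimum is over all measurable functions of $Y$.

\begin{prop}\label{main}
For every design matrix, every $q\in(2,4]$ and every $L>0$,
\begin{equation}\label{rate}
\mathcal R(L)\asymp\frac{k}{(k+L)^2}\min\{L,\psi(L)\}.
\end{equation}
The upper bound is attained by $\hat\gamma_{A_L}$, truncated to the range of $\gopt$ on $\mathcal M(L)$. The lower bound also holds in probability: for any estimator, there is a model in $\mathcal M(L)$ under which its error exceeds a universal multiple of the right side with probability at least $1/3$.
\end{prop}
\noindent
Section \ref{pfmain} of the Supplementary material contains the proof. When $\psi(L)\ge L$, the right side of \eqref{rate} has the order of the range of $\gopt$, so no estimator improves on the rate of a constant guess. Otherwise a ratio of two quadratic forms is rate optimal. In particular, trimming or otherwise robustifying the residuals cannot improve the rate.

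The class $\mathcal M(L)$ allows the errors to have different distributions. Let $\mathcal R_{\rm iid}(L)\le\mathcal R(L)$ be the minimax risk when they must be identically distributed. Put
\[
\chi(L)=\sqrt{k+L}+\frac{k+L}{\sqrt m},
\]
with $\chi(L)=\infty$ if $m=0$.

\begin{prop}\label{iid}
For every design matrix, every $q\in(2,4]$ and every $L>0$,
\[
\mathcal R_{\rm iid}(L)\gtrsim\frac{k}{(k+L)^2}\min\{L,\ \chi(L)+\kappa L\}.
\]
For $q=4$, this bound holds even if the errors are known to be normal.
\end{prop}
\noindent
We prove this in Section \ref{pfiid}. Taking $L=k$ shows that uniform consistency is impossible if $r$ or $n-r$ stays bounded. For $r=n$, this agrees with the impossibility result of \citet{azriel} for $\sigma^2$.

\section{Selection of $\gamma$}
The rules in this section do not use $L$. Limits are taken along arbitrary sequences of designs, parameters and error distributions that satisfy \eqref{moment} with fixed $q$ and $K$.

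\subsection{Consistency and the convergence rate of the $F$ rule}

\begin{prop}\label{frule}
If $n-r\to\infty$, then
\begin{equation}\label{fgeneral}
\hat\gamma-\gopt=O_P\left[\frac{k}{(k+\nu)^2}\left\{\chi(\nu)+\kappa\nu+\frac{N+\nu}{m}\|h-\bar h1_n\|_s\right\}\right].
\end{equation}
The right side tends to zero if also $r+\nu\to\infty$. When $q=4$,
\begin{equation}\label{ffour}
\hat\gamma-\gopt=O_P\left\{\frac{k}{k+\nu}\left(\frac1{\sqrt{k+\nu}}+\frac1{\sqrt{n-r}}\right)\right\}.
\end{equation}
\end{prop}
\noindent
The proof is given in Section \ref{pff}. Proposition \ref{frule} implies Propositions 2 and 3 of \citet{ham}. It allows $p/n\to1$, and for consistency it needs only a moment of some order above two. For bounded $r$ and $\nu\asymp n^{2/3}$, their bound is $n^{-1/2}$ while \eqref{ffour} is $n^{-1}$.

For normal errors, \eqref{ffour} can also be derived from the noncentral $F$ distribution. Proposition \ref{iid} shows that no estimator is faster whenever $\chi(\nu)=O(\nu)$. It shows in the same way that \eqref{fgeneral} is optimal for every $q$ if the leverages are equal. We next see that the term due to unequal leverages can often be removed.

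\subsection{Bounded leverages and categorical predictors}\label{closed}
If all leverages are below one, define the symmetric matrix $A_{\rm loo}$ by
\[
Y'A_{\rm loo}Y=\frac1n\sum_{i=1}^n\frac{(Y_i-\bar Y)(QY)_i}{1-h_i}.
\]
Let $\hat\gamma_{\rm loo}$ equal $\hat\gamma_{A_{\rm loo}}$ when $k(F-1)\le n$, and $\hat\gamma$ otherwise.

\begin{prop}\label{loo}
Suppose that $\max_ih_i\le1-\eta$ for a fixed $\eta>0$, and put $\psi_{\rm loo}(L)=\sqrt{k+L}+\kappa L$. With constants that depend on $K$ and $\eta$,
\[
\mathcal R(L)\asymp\mathcal R_{\rm iid}(L)\asymp\frac{k}{(k+L)^2}\min\{L,\psi_{\rm loo}(L)\}.
\]
If $n\to\infty$, then $\hat\gamma_{\rm loo}-\gopt=O_P\{k\,\psi_{\rm loo}(\nu)/(k+\nu)^2\}$.
\end{prop}
\noindent
See Section \ref{pfloo} for the proof. For these designs, heavy tails cost nothing until $\kappa\nu$ exceeds $\sqrt{k+\nu}$.

Now suppose that $X$ codes categorical predictors and all their interactions. Its column space is then spanned by the indicators of $r$ disjoint cells, and we call it a cell-means design. Let $n_1$ be the number of cells with a single observation; such observations have leverage one. Assume that $n_2=n-n_1>0$. If cell $\ell$ has size $t_\ell$ and sample variance $\hat\sigma_\ell^2$, define
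\[
Y'A_{\rm cell}Y=\frac1{n_2}\sum_{\ell:\,t_\ell\ge2}t_\ell\,\hat\sigma_\ell^2,\qquad \hat\gamma_{\rm cell}=\hat\gamma_{A_{\rm cell}}.
\]
The only change from $\hat\sigma^2$ is that the weights are proportional to $t_\ell$ instead of $t_\ell-1$.

\begin{prop}\label{cell}
Put $\psi_{\rm cell}(L)=\sqrt{k+L}+n_1^{2/q}+(n_1+L)\,n_2^{2/q-1}$. For every cell-means design with $n_2>0$,
\[
\mathcal R(L)\asymp\mathcal R_{\rm iid}(L)\asymp\frac{k}{(k+L)^2}\min\{L,\psi_{\rm cell}(L)\}.
\]
If $n_2\to\infty$, then $\hat\gamma_{\rm cell}-\gopt=O_P\{k\,\psi_{\rm cell}(\nu)/(k+\nu)^2\}$.
\end{prop}
\noindent
We prove this in Section \ref{pfcell}. Neither $\hat\gamma_{\rm loo}$ nor $\hat\gamma_{\rm cell}$ uses $q$ or $K$. The next result, proved in Section \ref{pfgap}, shows that the gain over $\hat\gamma$ occurs for a fixed error distribution and carries over to the fitted values.

\begin{prop}\label{gap}
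Consider the cell-means design with half of the observations in cells of size two and half in cells of size four. Let $\nu=0$, and let the errors be iid Student $t$ with $\alpha\in(2,4)$ degrees of freedom. As $n\to\infty$ through multiples of $8$,
\[
n^{1-2/\alpha}\,\hat\gamma\to\max(0,\zeta),\qquad
n^{1-4/\alpha}\|X\hat\beta^{(\hat\gamma)}-\mu\|^2\to\tfrac38\sigma^2\max(0,\zeta)^2
\]
in distribution, where $\zeta$ is a nondegenerate symmetric stable variable of index $\alpha/2$. In contrast, $\hat\gamma_{\rm cell}=O_P(n^{-1/2})$ and $\|X\hat\beta^{(\hat\gamma_{\rm cell})}-\mu\|^2=O_P(1)$.
\end{prop}

\subsection{Tuning parameter selection for a general design}
For any design with $m\ge1$, we can estimate $L$ before using $A_L$. Let $L_0$ be the smallest $L\in\{1,2,4,\dots\}$ with $N\rho(L)\le L/2$. It exists because $\rho(L)\le\rho_L(Q/m)$, which does not depend on $L$. Compute
\[
\check\nu=\frac{\|HY\|^2-N\,Y'A_{L_0}Y}{\hat\sigma^2},
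\]
with $\check\nu=0$ if $\hat\sigma^2=0$. Let $\hat L$ be the smallest power of two that is at least $\max(L_0,\check\nu)$, and set $\hat\gamma_{\rm ad}=\hat\gamma_{A_{\hat L}}$.

\begin{prop}\label{adapt}
If $n-r\to\infty$, then
\[
\hat\gamma_{\rm ad}-\gopt=O_P\left[\frac{k}{(k+\nu)^2}\,\psi\{\max(\nu,L_0)\}\right].
\]
Moreover, $L_0\lesssim k$, and $\psi(L)\lesssim L$ for all $L\ge L_0$.
\end{prop}
\noindent
The proof is given in Section \ref{pfadapt}. By Proposition \ref{main}, the bound has the order of $\mathcal R(\nu)$ when $\nu\ge L_0$. When $\nu<L_0$ it has the order of $\mathcal R(L_0)$, which no estimator can improve uniformly over $\{\nu\le L_0\}$.

\section{Discussion}
The $F$ rule is rate optimal for every design when the errors have four moments. With heavier tails, unequal leverages let single squared errors dominate the $F$ statistic. A different quadratic estimator of $\sigma^2$ then recovers the best possible rate and keeps the invariance of the fit.

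All our upper bounds apply to iid errors. The matching lower bounds use iid errors when $q=4$, when the leverages are equal or bounded away from one, and for cell-means designs. For other designs with $q<4$, the lower bound in Proposition \ref{main} uses errors with a common variance but different distributions, and we have not determined $\mathcal R_{\rm iid}$. The rule for a general design also requires $q$ and the solution of convex programs over $n\times n$ matrices. Finally, our optimality statements concern the estimation of $\gopt$; we do not claim minimaxity for the estimation of $\mu$.

\clearpage
\begin{center}\Large Supplementary material\end{center}
\appendix
\section{Technical details}
Write $\hat\nu_A=k\max(F_A-1,0)$, so that $\hat\gamma_A=1-k/(k+\hat\nu_A)$. Let $\sym B=(B+B')/2$, and let TV denote total variation distance.

\subsection{Proof of Proposition \ref{main}}\label{pfmain}
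Put $e=\varepsilon/\sigma$ and $\vartheta=H\mu/\sigma$, so that $P\vartheta=\vartheta$ and $\|\vartheta\|^2=\nu$.

\begin{lemma}\label{upper}
Let $A\in\mathcal A$ and $\nu\le L$. Put $V=Y'AY/\sigma^2$ and $U=\|HY\|^2/\sigma^2-(N+\nu)V$. Then
\[
\EE|V-1|\lesssim\kappa+\rho_L(A),\qquad \EE|U|\lesssim\psi_L(A),
\]
and $|\hat\nu_A-\nu|\le|U|/V$ when $V>0$.
\end{lemma}
\begin{proof}
For symmetric $B$, the sum $\sum_{i\ne j}B_{ij}e_ie_j$ has second moment at most $2\|B\|_F^2$. The inequality of \citet{vbe} states that $\EE|\sum_iW_i|^s\le2\sum_i\EE|W_i|^s$ for independent centered $W_i$ and $1\le s\le2$. Apply it to $W_i=B_{ii}(e_i^2-1)$, using $\EE|e_i^2-1|^s\le(2K^2)^s$. This gives
\begin{equation}\label{quad}
\EE|e'Be-\tr B|\le\sqrt2\,\|B\|_F+4K^2\|\diag B\|_s.
\end{equation}
Hence $V_0=e'A_0e$ satisfies $\EE|V_0-1|\lesssim N^{-1/2}+\kappa\lesssim\kappa$. Next,
\begin{align*}
V-V_0&=e'(A-A_0)e+2\vartheta'Ae+\vartheta'A\vartheta,\\
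U&=2\vartheta'e-\nu(V_0-1)-(N+\nu)(V-V_0).
\end{align*}
Since $\tr(A-A_0)=0$, the first line and \eqref{quad} give $\EE|V-V_0|\lesssim\rho_L(A)$. Both moment bounds follow. Finally, $\hat\nu_A=\max(0,\nu+U/V)$ when $V>0$.
\end{proof}

For the lower bound, fix $c=10^{-4}$ and let $s^*=s/(s-1)$. The next lemma hides part of each error's variance in a rare event.

\begin{lemma}\label{hide}
Let $\sigma^2\in[0.9,1.1]$ and $w\in[0,\infty)^n$ with $\|w\|_{s^*}\le c^2$. There are independent centered errors $\varepsilon_i=g_i+J_i$ with variance $\sigma^2$ that satisfy \eqref{moment}, such that the $g_i\sim N(0,\sigma^2-w_i)$ are independent and $\PP(J\ne0)\le c$. The errors are iid if $w$ is constant, and normal if $w=0$.
\end{lemma}
\begin{proof}
Let $\pi_i=(w_i/c)^{s^*}$. Independently of everything else, let $J_i$ equal each of $\pm(w_i/\pi_i)^{1/2}$ with probability $\pi_i/2$, and zero otherwise. If $w_i=0$, take $J_i=0$. Then $J_i$ has variance $w_i$, and $\sum_i\pi_i\le c^{s^*}\le c$. For $w_i>0$ we have $\EE|J_i|^q=w_i^s\pi_i^{1-s}=c^s$. By Minkowski's inequality,
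\[
(\EE|\varepsilon_i|^q)^{1/q}\le3^{1/4}\sigma+\sqrt c\le3\sigma/2.\qedhere
\]
\end{proof}

\begin{lemma}\label{dual}
Write $\rho=\rho(L)$. There are symmetric matrices $G=HGH$ and $S=PSP$, a matrix $Z=HZP$, a diagonal matrix $D$ with diagonal $d$, and a number $\Delta$, such that $\|G\|_F$, $\|d\|_{s^*}$, $\|Z\|_*$ and $\|S\|_*$ are at most one and
\begin{gather}
G+HDH+\sqrt L\sym Z+LS=\Delta H,\label{d1}\\
\sqrt L\tr Z+L\tr S=N\rho,\qquad|\Delta-\rho|\le3\kappa.\label{d2}
\end{gather}
\end{lemma}
\begin{proof}
By duality of norms, $\rho_L(A)$ is the maximum of
\[
f(A;G,d,Z,S)=\tr\{(A-A_0)(G+D)\}+\tr\{A(\sqrt LZ+LS)\}
\]
over the compact convex set of $(G,d,Z,S)$ with the stated forms and norm bounds. For a continuous function that is affine in each of two arguments, which range over convex sets of which one is compact, the infimum and supremum may be exchanged \citep{sion}. So some $(G,d,Z,S)$ has $\inf_{A\in\mathcal A}f=\rho$.

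An affine function that is bounded below on an affine space is constant. Thus the left side of \eqref{d1} is orthogonal to every symmetric $B=HBH$ of trace zero, and so it is a multiple of $H$. Evaluating $f$ at $A_0$ gives the equality in \eqref{d2}. Taking traces in \eqref{d1} now yields
\[
\Delta-\rho=\frac{\tr G}{N}+\frac1n\sum_id_i,
\]
which is at most $N^{-1/2}+\kappa\le3\kappa$ in absolute value.
\end{proof}

We can now prove Proposition \ref{main}.
\begin{proof}
On $[L/4,L]$, the derivative of $\nu\mapsto\nu/(k+\nu)$ lies between $k/(k+L)^2$ and $16k/(k+L)^2$. Truncating an estimator to the range of its target cannot increase its error. So it suffices to prove the corresponding statements for estimating $\nu$, with rate $\min\{L,\psi(L)\}$.

\emph{Step 1: the upper bound.} Truncate $\hat\nu_{A_L}$ to $[L/4,L]$. Its error is at most $L$. By Lemma \ref{upper}, its expected error is also at most
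\[
2\EE|U|+L\,\PP(V<1/2)\le2\EE|U|+2L\,\EE|V-1|\lesssim\psi(L).
\]

\emph{Step 2: two elementary lower bounds.} Suppose that two models are within $1/8$ in TV. Then under one of them, any estimator errs by at least half the difference of their values of $\nu$ with probability at least $7/16$.

Let $v$ be a unit vector with $Pv=v$, and put $\theta_*=\frac34\sqrt L\,v$. Start from the model with mean $\theta_*$ and $N(0,1)$ errors, and change it in one of two ways.
\begin{itemize}
\item[(a)] Add $\frac14\min(1,\sqrt L)\,v$ to the mean. The TV is at most $1/8$, and $\nu$ changes by at least $\frac38\min(L,\sqrt L)$.
\item[(b)] Use the errors of Lemma \ref{hide} with $w_i=c^2\kappa$ and $\sigma^2=1+c^2\kappa$. This is allowed because $\kappa n^{1/s^*}=1$. The TV is at most $c$, and $\nu$ changes by at least $c^2\kappa L/2$.
\end{itemize}
All three models belong to $\mathcal M(L)$. Put $\phi=\min\{L,(N+L)\rho\}$, and note that
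\[
\min\{L,\psi(L)\}\le\min(L,\sqrt L)+\kappa L+\phi.
\]
Since $\phi\le L$, parts (a) and (b) finish the proof unless
\begin{equation}\label{large}
\phi\ge C(\sqrt L+\kappa L),
\end{equation}
where $C$ is a universal constant that we may take as large as needed. We assume \eqref{large} and prove a lower bound of order $\phi$.

\emph{Step 3: two priors.} Take the objects in Lemma \ref{dual}. Write $S=S_+-S_-$ and $d=d_+-d_-$ for the decompositions into positive and negative parts. Let $|Z|=(Z'Z)^{1/2}$ and $u=c^2/\max(1,\rho)$, so that $u|\Delta|\le4c^2$. Under prior $j\in\{0,1\}$, let
\[
\mu=a1_n+\theta,\qquad\theta=\theta_*+\sqrt L\,z,
\]
where $a\sim N(0,\tau^2)$ and $z$ is a centered normal vector. The errors come from Lemma \ref{hide}, and $a$, $z$ and $(g,J)$ are independent. The parameters are
\[
\begin{array}{c|ccc}
j&{\rm cov}(z)&\sigma_j^2&w\\\hline
0&c|Z|+uS_+&1&ud_-\\
1&c|Z|+uS_-&1+u\Delta&ud_+
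\end{array}
\]
Both covariance matrices are supported on the range of $P$ and have trace at most $2c$. Hence $\PP_j(\|z\|>1/8)\le128c$. When $\|z\|\le1/8$, we have $5/8\le\|\theta\|/\sqrt L\le7/8$, and the model belongs to $\mathcal M(L)$.

\emph{Step 4: the two laws of $Y$ are close.} Under prior $j$, the vector $\theta+Hg$ is normal with mean $\theta_*$. Call its covariance $\Gamma_j$. By \eqref{d1},
\begin{equation}\label{covdiff}
\Gamma_1-\Gamma_0=u(\Delta H-HDH-LS)=u(G+\sqrt L\sym Z).
\end{equation}
Work on the range of $H$, and put $W=H+cL|Z|$. Then $\Gamma_0\succeq W/2$, $W\succeq H$, and
\[
L\|ZW^{-1/2}\|_F^2=L\tr(|Z|^2W^{-1})\le\tr|Z|/c\le1/c.
\]
It follows that
\[
\|\Gamma_0^{-1/2}(\Gamma_1-\Gamma_0)\Gamma_0^{-1/2}\|_F\le2u(1+c^{-1/2})\le c.
\]
If $x_i$ are the eigenvalues of the matrix on the left, the Kullback--Leibler divergence between the two normal laws is $\frac12\sum_i\{x_i-\log(1+x_i)\}\le c^2/2$. By Pinsker's inequality, their TV is at most $c/2$. Since $HY=\theta+Hg$ when $J=0$, the two laws of $HY$ are within $5c/2$.

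Given $(\theta,\varepsilon)$, the law of $\bar Y$ is within $|\bar\varepsilon|/\tau$ of $N(0,\tau^2)$. We may therefore fix $\tau$ so large that the two laws of $Y$ are within $3c$ in TV.

\emph{Step 5: under each prior, $\nu$ is close to a function of $Y$.} This step is needed because the spread of $\nu$ under each prior may exceed $\phi$. Let $\Sigma_j=\EE_j\theta\theta'$, so that $\tr\Sigma_j\le L$. Let $\Pi$ project onto the span of the eigenvectors of $\Sigma_0+\Sigma_1$ with eigenvalue above one. Then
\[
\Pi=P\Pi P,\qquad{\rm rank}(\Pi)\le2L,\qquad\|(I-\Pi)\Sigma_j(I-\Pi)\|_{\rm op}\le1.
\]
Consider
\[
T=\|\theta\|^2-\|\Pi(\theta+g)\|^2=\|(I-\Pi)\theta\|^2-2\theta'\Pi g-\|\Pi g\|^2.
\]
A normal vector $x$ satisfies ${\rm var}\|x\|^2\le2\|\EE xx'\|_F^2$, and ${\rm cov}(g)\preceq2I$. So the three terms on the right have variances at most $2L$, $8L$ and $16L$. Thus $T$ has standard deviation at most $9\sqrt L$ under each prior. By \eqref{covdiff} and \eqref{d2}, its means $b_j=\EE_jT$ satisfy
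\begin{align}
b_0-b_1&=u\{L\tr S+\tr(\Pi G)+\sqrt L\tr(\Pi Z)\}\nonumber\\
&=u\big[N\rho+\tr(\Pi G)-\sqrt L\tr\{(I-\Pi)Z\}\big]\ \ge\ u(N\rho-3\sqrt L).\label{means}
\end{align}
Define $\Lambda_j=(\|\Pi Y\|^2+b_j)/\sigma_j^2$. By Chebyshev's inequality, the event
\[
\{J=0,\ \|z\|\le1/8,\ |T-b_j|\le90\sqrt L\}
\]
has probability at least $0.97$ under prior $j$. On it, $\nu\in[L/4,L]$ and $|\nu-\Lambda_j|\le100\sqrt L$.

\emph{Step 6: the two functions are far apart.} Put $t=c^2\phi/128$. For large $C$, \eqref{large} gives $100\sqrt L\le t\le L/8$. Also, $u(N+L)\rho=c^2(N+L)\min(1,\rho)\ge c^2\phi$. Whenever $\Lambda_1\in[L/8,2L]$, it follows from \eqref{d2}, \eqref{means} and \eqref{large} that
\begin{align*}
\Lambda_0-\Lambda_1=b_0-b_1+u\Delta\Lambda_1
&\ge u\{(N+L)\rho/8-3\sqrt L-6\kappa L\}\\
&\ge c^2(\phi/8-3\sqrt L-6\kappa L)\ge8t.
\end{align*}
So for any estimator $\tilde\nu$, the events
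\[
E_j=\{|\tilde\nu-\Lambda_j|\le2t,\ L/8\le\Lambda_j\le2L\},\qquad j=0,1,
\]
are disjoint, and they depend only on $Y$. Suppose that $\PP(|\tilde\nu-\nu|\ge t)\le1/3$ throughout $\mathcal M(L)$. Step 5 then gives $\PP_j(E_j)\ge0.97-1/3>0.6$ for both $j$. This forces a TV above $0.2$, which contradicts Step 4.
\end{proof}

\subsection{Proof of Proposition \ref{iid}}\label{pfiid}
\begin{proof}
Let $\rho^\circ$ be the minimum of \eqref{program} with the diagonal term deleted. The proof of Lemma \ref{dual} applies to $\rho^\circ$ with $d=0$. Steps 3--6 above then use only iid normal errors, and Step 2 uses iid errors. So the minimax risk for $\nu$ with iid errors is at least a universal multiple of
\begin{equation}\label{circ}
\min\{L,\ \sqrt L+\kappa L+(N+L)\rho^\circ\}.
\end{equation}
When $q=4$, we may instead use $N(0,1+c^2n^{-1/2})$ errors in Step 2(b). The divergence formula in Step 4 bounds the TV by $c$, and all the models are then normal.

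The matrix $B=P-(k/N)H$ has $\|B\|_F^2=km/N$. For $A\in\mathcal A$,
\[
k/N=\tr(AP)-\tr\{(A-A_0)B\}\le k\|PAP\|_{\rm op}+\sqrt{km/N}\,\|A-A_0\|_F.
\]
Hence $\rho^\circ\ge\min\{L/N,\sqrt{k/(Nm)}\}$, where the second entry is infinite if $m=0$. For $m\ge1$, the identities $Nk/m=k+k^2/m$ and $k/(Nm)+1/N=1/m$ give
\begin{equation}\label{chi}
\sqrt L+L/\sqrt n+(N+L)\sqrt{k/(Nm)}\asymp\chi(L).
\end{equation}
Substituting in \eqref{circ} and using $\kappa\ge n^{-1/2}$ completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{frule}}\label{pff}

\begin{lemma}\label{op}
Let $n\to\infty$ and $\nu\le L=O(k+\nu)$. Suppose that nonrandom matrices $A\in\mathcal A$ satisfy $\rho_L(A)\to0$ and $N\rho_L(A)=O(k+\sqrt L)$. Then
\[
\hat\nu_A-\nu=O_P\{\psi_L(A)\},\qquad\hat\gamma_A-\gopt=O_P\{k\,\psi_L(A)/(k+\nu)^2\}.
\]
\end{lemma}
\begin{proof}
Lemma \ref{upper} gives $V\to_P1$ and then the first claim. On $\{V>0\}$,
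\[
\hat\gamma_A-\gopt=\frac{k(\hat\nu_A-\nu)}{(k+\nu)(k+\hat\nu_A)},
\]
so it remains to show that $(k+\nu)/(k+\hat\nu_A)=O_P(1)$. By passing to subsequences, we may assume that $\nu/k$ is bounded or tends to infinity. In the first case, use $\hat\nu_A\ge0$. In the second, $\psi_L(A)=o(\nu)$, so $\hat\nu_A/\nu\to_P1$.
\end{proof}

Proposition \ref{frule} follows by applying this lemma to $A=Q/m$.
\begin{proof}
We have $QP=0$, $\|Q/m-A_0\|_F^2=k/(Nm)$ and $(Q/m-A_0)_{ii}=(\bar h-h_i)/m$. So for every $L$,
\[
\rho_L(Q/m)=\bar\rho:=\sqrt{k/(Nm)}+\|h-\bar h1_n\|_s/m.
\]
Let $x=km/N$, which lies between $\min(k,m)/2$ and $\min(k,m)$. Since $|h_i-\bar h|\le1$,
\begin{equation}\label{lev}
\|h-\bar h1_n\|_s^s\le\sum_i\{h_i(1-\bar h)+\bar h(1-h_i)\}=2rm/n\le4x.
\end{equation}
Thus $\bar\rho\lesssim x^{1/s}/m$, which gives
\begin{equation}\label{rhobar}
\bar\rho\lesssim m^{1/s-1},\qquad N\bar\rho\lesssim kx^{1/s-1}\lesssim k^{1/s}+km^{1/s-1}\lesssim k.
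\end{equation}
Lemma \ref{op} with $L=\nu$, together with \eqref{chi}, now proves \eqref{fgeneral}. By \eqref{rhobar},
\[
\frac{k\,\psi_\nu(Q/m)}{(k+\nu)^2}\lesssim(k+\nu)^{1/s-1}+m^{1/s-1},
\]
which proves consistency. When $s=2$, the second term of $\bar\rho$ is at most the first and $\kappa=n^{-1/2}$. So \eqref{chi} gives \eqref{ffour}.
\end{proof}

\subsection{Proof of Proposition \ref{loo}}\label{pfloo}
\begin{proof}
Constants here may depend on $\eta$. Note that $m=\sum_i(1-h_i)\ge\eta n$. We have $A_{\rm loo}=\sym(H\Omega Q)$, where $\Omega$ is diagonal with entries $1/\{n(1-h_i)\}$. It belongs to $\mathcal A$ because $\tr(\Omega Q)=1$.

Write $\Omega=I/m+\Xi$, so that $\Xi_{ii}=(h_i-\bar h)/\{m(1-h_i)\}$. Inequality \eqref{lev} with exponent $2$ gives $\|\Xi\|_F\lesssim\sqrt k/n$. Direct calculation gives
\begin{gather*}
A_{\rm loo}=Q/m+\sym(H\Xi Q),\qquad\diag(A_{\rm loo}-A_0)=-Q\Xi1_n/n,\\
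A_{\rm loo}P=Q\Omega P/2,\qquad PA_{\rm loo}P=0.
\end{gather*}
Since $\|Q\Xi1_n\|_s\le\sqrt n\,\|\Xi\|_F$ and $\|\Omega\|_{\rm op}\le1/(\eta n)$, we obtain $\rho_L(A_{\rm loo})\lesssim\sqrt{k+L}/n$. Also, $\bar\rho\lesssim\kappa$ by \eqref{rhobar}. Therefore
\[
\psi_L(A_{\rm loo})\lesssim(1+L/n)\sqrt{k+L}+\kappa L,\qquad\psi_L(Q/m)\lesssim\sqrt L+\kappa(n+L).
\]
Using the first bound for $L\le n$ and the second for $L>n$ gives $\psi\lesssim\psi_{\rm loo}$. Propositions \ref{main} and \ref{iid} then give the minimax rates.

By Lemma \ref{op} with $L=\nu$, the rule $\hat\gamma_{A_{\rm loo}}$ has the claimed rate if $\nu=O(n)$, and $\hat\gamma$ has it if $n=O(\nu)$. The lemma also gives $\hat\nu_{Q/m}-\nu=o_P(n+\nu)$. So with probability tending to one, $\hat\gamma_{\rm loo}$ uses the first rule if $\nu/n\to0$ and the second if $\nu/n\to\infty$. If $\nu/n$ has a finite positive limit, either rule has the claimed rate. Every subsequence has a further subsequence of one of these three types.
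\end{proof}

\subsection{Proof of Proposition \ref{cell}}\label{pfcell}
\begin{proof}
\emph{Upper bounds.} The matrix $A=A_{\rm cell}\in\mathcal A$ satisfies $AP=0$. Its diagonal entries are zero at the singletons and $1/n_2$ elsewhere. Let $r_2=r-n_1$, so that $r_2\le\min(r,n_2/2)$. Since $t^2/(t-1)\le t+2$ for $t\ge2$,
\[
\|A-A_0\|_F^2=\frac1{n_2^2}\sum_{\ell:\,t_\ell\ge2}\frac{t_\ell^2}{t_\ell-1}-\frac1N\le\frac{n_1}{nn_2}+\frac{2r_2}{n_2^2}.
\]
Also, $\|\diag(A-A_0)\|_s\le(n_1^{1/s}+n_1n_2^{1/s-1})/n$. Using $n/n_2=1+n_1/n_2$ and $n_1\le k$, we get
\[
\rho_L(A)\lesssim n_2^{1/s-1},\qquad N\rho_L(A)\lesssim\sqrt k+n_1^{1/s}+n_1n_2^{1/s-1}\lesssim k.
\]
So $\psi_L(A)\lesssim\psi_{\rm cell}(L)$. Proposition \ref{main} and Lemma \ref{op} give the two upper bounds.

\emph{Lower bound with iid errors.} If $n_1=0$, Proposition \ref{iid} suffices. Otherwise we use the fact that a large error in a singleton cell can be mistaken for signal. Put
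\[
n_0=\min(n_1,n_2),\quad\pi=\frac1{2n_0},\quad b^2=c\min\Big\{n_0^{1/s},\frac L{\pi n_1}\Big\},\quad\omega=\pi b^2.
\]
Let $M$ be the model with mean $\theta_*$ and iid errors $g_i+J_i$. Here $g_i\sim N(0,1)$, and independently $J_i$ equals each of $\pm b$ with probability $\pi/2$ and is zero otherwise. The error variance is $1+\omega\le1+c$. Since $\EE|J_i|^q\le c^s$, condition \eqref{moment} holds as in Lemma \ref{hide}.

Let $x$ equal $J$ at the singletons and zero elsewhere, so that $x$ lies in the column space of $X$. For each value of $x$, let $M_x$ be the model with mean $\theta_*+x$. Its errors are distributed as in $M$ if $n_1\le n_2$, and are $N(0,1)$ if $n_1>n_2$. In either case, the law of $Y$ under $M_x$ and its conditional law given $x$ under $M$ are within $n_0\pi=1/2$ in TV.

On the event $E=\{\|x\|^2\le L/25\}$, both $M$ and $M_x$ belong to $\mathcal M(L)$. For any estimator $\tilde\nu$,
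\[
\EE_M\{|\tilde\nu-\nu(M)|\mid x\}+\EE_{M_x}|\tilde\nu-\nu(M_x)|\ge\tfrac12\{\nu(M_x)-\nu(M)\}.
\]
Integrating over $E$ shows that the maximal risk of $\tilde\nu$ is at least $\frac14\EE[\{\nu(M_x)-\nu(M)\}1_E]$. Here
\[
\nu(M_x)-\nu(M)=\begin{cases}(2\theta_*'x+\|Hx\|^2)/(1+\omega)&\text{if }n_1\le n_2,\\[2pt]
2\theta_*'x+\|Hx\|^2+\frac9{16}L\omega/(1+\omega)&\text{if }n_1>n_2.\end{cases}
\]
Averaging over the signs of the entries of $x$ removes $\theta_*'x$ and replaces $\|Hx\|^2$ by $(1-1/n)\|x\|^2$. The variable $\|x\|^2/b^2$ is binomial with mean $n_1\pi\ge1/2$. So $\EE\|x\|^2=n_1\omega\le cL$ and $\EE\|x\|^4\le3(n_1\omega)^2$. Consequently $\PP(E^c)\le25c$ and $\EE(\|x\|^21_{E^c})\le75c\,n_1\omega$. The maximal risk is therefore at least a universal multiple of
\[
\omega\{n_1+L\,1(n_1>n_2)\}\gtrsim\min\big[L,\ n_0^{1/s-1}\{n_1+L\,1(n_1>n_2)\}\big].
\]
If $n_1>n_2$, the second entry of the minimum is $(n_1+L)n_2^{1/s-1}$, which exceeds $n_1^{1/s}$. If $n_1\le n_2$, it is $n_1^{1/s}$, and $(n_1+L)n_2^{1/s-1}\lesssim n_1^{1/s}+\kappa L$. In both cases, combining this with Proposition \ref{iid} gives the claimed lower bound.
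\end{proof}

\subsection{Proof of Proposition \ref{gap}}\label{pfgap}
\begin{proof}
Condition \eqref{moment} holds for any $q\in(2,\alpha)$ and some $K$. We have $r=3n/8$ and $m=5n/8$. The difference $h_i-\bar h$ equals $1/8$ on one half of the observations and $-1/8$ on the other. Since $\nu=0$,
\[
k\hat\sigma^2(F-1)=N\varepsilon'(A_0-Q/m)\varepsilon.
\]
The off-diagonal part of the right side has second moment at most $2Nk/m$, so it is $O_P(\sqrt n)=o_P(n^{2/\alpha})$. The diagonal part is $N/(8m)$ times a sum of $n/2$ iid copies of $\varepsilon_1^2-\varepsilon_2^2$.

This difference is symmetric. By dominated convergence, its upper tail at $y$ is asymptotic to $\PP(\varepsilon_1^2>y)$, and hence to a positive multiple of $y^{-\alpha/2}$. Sums of iid symmetric variables with such tails, divided by $n^{2/\alpha}$, converge to a nondegenerate symmetric stable law of index $\alpha/2$ \citep[Section XVII.5]{feller}. Lemma \ref{upper} and \eqref{rhobar} give $\hat\sigma^2\to_P\sigma^2$. Hence $n^{1-2/\alpha}(F-1)\to\zeta$ in distribution, and the first limit follows from $\hat\gamma=\max(F-1,0)/F$.

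Proposition \ref{cell} with $n_1=0$ gives $\hat\gamma_{\rm cell}=O_P(n^{-1/2})$. The statements about the fitted values follow from
\[
\|X\hat\beta^{(\gamma)}-\mu\|^2=\|P_1\varepsilon\|^2+\gamma^2kF\hat\sigma^2.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{adapt}}\label{pfadapt}
\begin{proof}
For $0<L\le L'$, definition \eqref{program} gives
\begin{equation}\label{scale}
\rho_L(A)\le\rho_{L'}(A)\le(L'/L)\rho_L(A).
\end{equation}
So $N\rho(L)\le L/2$ for all $L\ge L_0$. Since $\rho(L)\le\bar\rho\lesssim1$ and $L_0\ge1$, we have $\psi(L)\lesssim L$ for these $L$. Also, $L_0\le\max(1,4N\bar\rho)\lesssim k$ by \eqref{rhobar}.

Now let $L=\max(\nu,L_0)$ and $A=A_{L_0}$. Then
\[
\check\nu\,\hat\sigma^2/\sigma^2=\nu-N\vartheta'A\vartheta+\xi,\qquad\xi=2\vartheta'e-Ne'(A-A_0)e-2N\vartheta'Ae,
\]
whenever $\hat\sigma^2>0$. From $N\rho_{L_0}(A)\le L_0/2$ and \eqref{quad}, we get
\[
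N|\vartheta'A\vartheta|\le\nu/2,\qquad\EE|\xi|\lesssim\sqrt\nu+L_0+\sqrt{\nu L_0}\lesssim\sqrt{LL_0}.
\]
Lemma \ref{upper} gives $\hat\sigma^2/\sigma^2\to_P1$. So for $M\ge1$, the event
\[
\{|\xi|\le M\sqrt{LL_0},\ 1/2\le\hat\sigma^2/\sigma^2\le2\}
\]
has probability at least $1-O(1/M)-o(1)$. On it, $\check\nu\le(3+2M)L$. If $L\le16M^2L_0$, then $\hat L\ge L/(16M^2)$. Otherwise $L=\nu$ and $|\xi|\le L/4$, so $\hat L\ge\check\nu\ge L/8$. Thus $\log(\hat L/L)=O_P(1)$.

Let $L_1$ be the smallest power of two that is at least $L$. For each fixed integer $j$, \eqref{scale} gives
\[
\rho_L(A_{2^jL_1})\le2^{|j|+1}\rho(L)\le2^{|j|+1}\bar\rho.
\]
By \eqref{rhobar} and Lemma \ref{op}, the rule based on $A_{2^jL_1}$ has error $O_P\{k\psi(L)/(k+\nu)^2\}$. With limiting probability as close to one as we wish, $\hat L=2^jL_1$ for some $j$ in a fixed finite set. A union bound over this set completes the proof.
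\end{proof}

\end{document}
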